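# Clustering under Perturbation Stability in an Unknown Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clustering is $\alpha$-stable if it remains the unique optimum whenever distances are distorted by factors of at most $\alpha$. We ask how many $k$-clusterings of one set of $n$ points in $\mathbb R^d$ can be $\alpha$-stable as the norm ranges over all norms. For fixed $d\ge2$ and any fixed $\alpha>1$, this number is bounded independently of $n$ and of the spread, and its growth depends on the objective. For $k$-median and $k$-means the maximum is $2^{\Theta(k)}$, and a list containing all these clusterings can be computed in $O(nk)+2^{O(k)}$ time. For $k$-center the maximum is polynomial in $k$, and for $\alpha>2$ such a list can be computed in $n\cdot\mathrm{poly}(k)$ time. Generic point sets give $\Omega(k^{2d-2})$ stable $k$-center clusterings. Using towers of number fields, we show that the true exponent is strictly larger.

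## 1 Introduction

Center-based clustering partitions a point set into $k$ groups and serves each group from one center. The usual objectives are the sum of distances ($k$-median), the sum of squared distances ($k$-means), and the largest distance ($k$-center). All three are hard in the worst case. They become tractable when the optimum is sufficiently *stable*, in the sense that bounded distortions of the distances do not change it [6, 10].

The algorithms in this line of work take the distance function as part of their input. Agarwal, Chang, Munagala, Taylor, and Welzl [2] observed that it need not be used exactly: a stable optimum survives when the Euclidean norm is exchanged for a nearby polyhedral norm. This observation drives their near-linear time algorithms.

The appropriate norm, however, is often uncertain by much more than a constant factor. Coordinates come in arbitrary units, some may be irrelevant, and the relevant ones may have been mixed by an unknown linear map. We therefore ask: *How many different stable $k$-clusterings can one point set have as the norm varies, and can they be found without knowing the norm?*

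The space of norms is not compact, even up to scaling, so the observation of Agarwal et al. does not bound this number. Without stability there is no bound in terms of $k$, because rotating an optimal 2-clustering of a regular polygon gives another one.

### 1.1 Our Results

Throughout, $d$ and $\alpha$ are constants, and asymptotic notation hides the dependence on them.

**Theorem 1.1.** *Fix $d\ge2$ and $\alpha>1$. Let $s(k)$ be the supremum, over finite sets $X\subset\mathbb R^d$, of the number of $k$-clusterings of $X$ that are $\alpha$-stable under at least one norm. Then $s(k)=2^{\Theta(k)}$ for $k$-median and $k$-means, and $s(k)=k^{\Theta(1)}$ for $k$-center.*

In more detail, we prove the following.

**One list for all norms.** Section 3 computes, in $O(nk)+2^{O(k)}$ time, a list of $2^{O(k)}$ clusterings that includes every $\alpha$-stable clustering, for every norm and all three objectives. Section 4 shows that $k$-median and $k$-means can have $2^{(d-1)\lfloor (k-1)/2\rfloor}$ stable clusterings, however large $\alpha$ is.

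**A polynomial list for $k$-center.** Section 5 shows that $O(k^{2d^2+2d-2})$ clusterings suffice to contain a $(1+\varepsilon)$-approximate $k$-center solution for every norm. This needs no stability assumption, and it bounds the number of stable clusterings. For $\alpha>2$, a list containing all the stable ones can be computed in $n\cdot k^{O(d^2)}$ time.

**Generic sets are not extremal.** Section 6 gives $\Omega(k^{2d-2})$ stable $k$-center clusterings from points in general position. It then gives $\Omega(k^{2d-2+c})$ for infinitely many $k$, where $c>0$ is an absolute constant.

**Remark 1.2.** All our lower bounds use only ellipsoidal (Mahalanobis) norms. Our lists may also contain clusterings that are stable under no norm. We do not determine the exponent for $k$-center: in the plane it is greater than $2$ and at most $10$, and we do not know whether it is $O(d)$ in general.

**Techniques.** The first upper bound uses a hierarchical decomposition whose cells shrink in every norm at once. After $O(k)$ levels, no cell meets two clusters of a stable clustering. We then describe the clustering by the order of the distances between cell representatives and $O(k)$ further bits. For $k$-center only one scale matters, and we show that polynomially many boxes capture every norm at that scale. The exponential lower bound comes from differences in a Cantor set. The last lower bound comes from planar sets that have a large projection in one direction and small projections in most others.

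### 1.2 Related Work

For a known metric, Angelidakis et al. [5] solve discrete 2-stable instances in polynomial time. Friggstad et al. [15] handle every $\alpha>1$ in fixed dimension, when the optimal set of centers is required to be stable. Agarwal et al. [2] obtain near-linear dependence on $n$ for $\alpha\ge2+\sqrt3$. One of their algorithms searches a multiplicative coreset [3] of size $O(k!)$ that meets every optimal cluster. Our Lemma 3.3 gives such a set of size $2^{O(k)}$, for every $\alpha>1$ and all norms simultaneously.

Listing all well-separated clusterings of a *given* metric or similarity goes back to Balcan, Blum, and Vempala [7], who obtain lists of size $2^{O(k)}$ under strict separation. See also Daniely et al. [13] and Ackerman and Dasgupta [1]. A given metric has at most one stable $k$-clustering for each objective, so all the multiplicity that we count comes from changing the norm.

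Unknown norms have been studied with other kinds of help. Brubaker and Vempala [12] assume a Gaussian mixture. Bressan et al. [11] recover clusters with a margin from $O(k^2\log n)$ label queries, allowing each cluster its own unknown seminorm. No bound like ours holds in that generality: for large $M$, each prefix of the sequence $(M^i,M^{-i})$ has a large margin in the first coordinate, and each suffix has one in the second.

The closest precedent for Section 5 is Har-Peled's clustering of moving points [19]. He shows that $k^{\mu+1}$ static clusters compete with the optimal $k$-center clustering at all times, for motion of degree $\mu$. Lemma 5.2 adapts his idea of repeatedly clustering each cluster.

Section 6 uses the number fields of Hajir, Maire, and Ramakrishna [18], following the method of OpenAI's disproof of the unit distance conjecture [4]. Pohoata [22] applies the same fields to the Elekes–Rónyai problem. The use of congruences to shrink many projections at once is familiar from the arithmetic Kakeya problem [17].

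## 2 Definitions and Preliminaries

**Clustering.** Let $X\subset\mathbb R^d$ have $n>k\ge2$ points. A *$k$-clustering* is a partition $\mathcal C=\{A_1,\dots,A_k\}$ of $X$ into nonempty clusters. Given $\delta\colon X\times\mathbb R^d\to\mathbb R_{\ge0}$, its cost is
$$\inf_{c_1,\dots,c_k\in\mathbb R^d}\ \sum_i\sum_{p\in A_i}\delta(p,c_i)^\omega ,$$
with $\omega=1$ for $k$-median and $\omega=2$ for $k$-means. For $k$-center, $\omega=1$ and both sums become maxima.

For a norm $N$, let $\operatorname{diam}_N(A)$ be the diameter of $A$, and let $\operatorname{rad}_N(A)$ be the radius of its smallest enclosing ball. The *radius* of a clustering is the largest radius of its clusters. We write $|\cdot|$ for the standard Euclidean norm, and call a norm *ellipsoidal* if it comes from an inner product. Algorithms run on a real RAM.

**Stability.** An *$\alpha$-perturbation* of $N$ is any $\delta$ with $N(p-c)\le\delta(p,c)\le\alpha N(p-c)$ for all $p$ and $c$. As in [2], it need not be a metric. Following [6], we call $\mathcal C$ *$\alpha$-stable under $N$* if, for every $\alpha$-perturbation, it is strictly cheaper than every other $k$-clustering.

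For $k$-center, stability is a gap condition, as Balcan, Haghtalab, and White [8] observed.

**Lemma 2.1.** *A $k$-clustering of radius $R$ under $N$ is $\alpha$-stable for $k$-center if and only if every other $k$-clustering has radius greater than $\alpha R$.*

**Margin.** A clustering has *margin $\gamma$* under $N$ if $N(p-q)\ge\gamma\operatorname{diam}_N(A)$ for every cluster $A$, every $p\in A$, and every point $q$ in another cluster. The next lemma is also essentially known [2, 6, 11].

**Lemma 2.2.** *For each of the three objectives, a clustering that is $\alpha$-stable under $N$ has margin $\frac{(\alpha-1)^2}{2(\alpha+1)}$ under $N$.*

Appendix A proves both lemmas for our definitions.

**Boxes.** A *box* is a set $B=\sum_j[-1,1]e_j$, where the $e_j$ are at most $d$ pairwise orthogonal vectors. Put $N(B)=\max_{v\in B}N(v)$. We use a standard greedy construction (compare [9]).

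**Lemma 2.3.** *For a finite nonempty $S\subset\mathbb R^d$, one can compute in $O(|S|)$ time a box $\operatorname{box}(S)\supseteq S$ such that $N(\operatorname{box}(S))\le2^d\max_{u\in S}N(u)$ for every norm $N$. The box is determined by a sequence of at most $d$ vectors of $S$.*

*Proof.* Choose $u_j\in S$ whose component $e_j$ orthogonal to $u_1,\dots,u_{j-1}$ is longest, and stop when this component is zero. By this choice, every $v\in S$ equals $\sum_j t_je_j$ with $|t_j|\le1$. Applying this to $u_j$ gives $N(e_j)\le N(u_j)+\sum_{i<j}N(e_i)$. By induction $N(e_j)\le2^{j-1}\max_{u\in S}N(u)$, and we sum over $j$. ∎

## 3 One List for All Norms

We first reduce $X$ to a small coreset, and then enumerate clusterings of the coreset. By Lemma 2.2, the following theorem covers all stable clusterings.

**Theorem 3.1.** *Fix $\gamma>0$. In $O(nk)+2^{O(k)}$ time one can compute a list of $2^{O(k)}$ clusterings of $X$ that includes every $k$-clustering having margin $\gamma$ under some norm. The output consists of one partition of $X$ into $2^{O(k)}$ cells and, for each listed clustering, a grouping of the cells.*

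### 3.1 A Coreset Independent of the Norm

**Lemma 3.2.** *A finite set $Y\subset\mathbb R^d$ can be partitioned in $O(|Y|)$ time into $O(1)$ parts $Y'$, each satisfying $\operatorname{diam}_N(Y')\le\frac12\operatorname{diam}_N(Y)$ for every norm $N$.*

*Proof.* Take $y\in Y$ and let $B=\operatorname{box}(Y-y)$. Cut each side of $y+B$ into $2^{d+2}$ equal pieces. Two points in the same sub-box differ by a vector of $2^{-d-1}B$, and $N(B)\le2^d\operatorname{diam}_N(Y)$ by Lemma 2.3. ∎

Apply Lemma 3.2 recursively, starting with $X$ at level $0$. Let $b$ be the least integer with $2^b>1+2/\gamma$.

**Lemma 3.3.** *If a $k$-clustering has margin $\gamma$ under some norm, then every cell at level $(k-1)b$ lies within one of its clusters.*

*Proof.* Measure diameters in that norm. Let $Y\supseteq Y'$ be cells $b$ levels apart, and suppose that $Y'$ meets at least two clusters. We claim that $Y$ meets strictly more clusters than $Y'$.

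Every cluster meeting $Y'$ has diameter at most $\operatorname{diam}(Y')/\gamma$, by the margin. If $Y$ met no other cluster, each of its points would be within this distance of $Y'$. Then
$$\operatorname{diam}(Y)\le(1+2/\gamma)\operatorname{diam}(Y')\le(1+2/\gamma)2^{-b}\operatorname{diam}(Y),$$
which is impossible because $\operatorname{diam}(Y)>0$.

By the claim, a cell at level $(k-1)b$ meeting two clusters would force $X$ to meet $k+1$ clusters. ∎

There are $2^{O(k)}$ cells at this level, and computing them takes $O(nk)$ time. Let $Q$ contain one point of each nonempty cell, and let $m=|Q|$. A $k$-clustering of $X$ with margin $\gamma$ restricts to a $k$-clustering of $Q$ with margin $\gamma$, and the restriction determines it.

### 3.2 Enumerating the Clusterings

**Lemma 3.4.** *Suppose we know only the outcomes of all comparisons between pairwise distances of $Q$ under a norm $N$. In $2^{O(k)}m^{O(1)}$ time we can list $2^{O(k)}$ partitions of $Q$ that include every $k$-clustering with margin $\gamma$ under $N$.*

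*Proof.* Let $t=\lfloor(1+2/\gamma)^d\rfloor$. By comparing volumes, a ball of radius $\rho/\gamma$ contains at most $t$ points with pairwise distances at least $\rho>0$.

Order $Q$ as $x_1,\dots,x_m$ by farthest-first traversal [16]. Let $r_i$ be the distance from $x_i$ to its nearest predecessor, which we call its *parent*, and put $r_1=\infty$. The $r_i$ are nonincreasing, and $x_1,\dots,x_i$ are pairwise at least $r_i$ apart. The order and the parents can be found from comparisons alone.

Fix a $k$-clustering with margin $\gamma$, and let $D_i$ be the diameter of the cluster containing $x_i$. Call $x_i$ *active* if $r_i\ge\gamma D_i$. We need four facts.

1. *An inactive point belongs to its parent's cluster.* Otherwise the margin would make it active.

2. *At most $tk$ points are active.* In a cluster of diameter $D>0$, the active points are pairwise at least $\gamma D$ apart and lie in a ball of radius $D$.

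3. *The parent and the earlier siblings of an active point are active.* Let $x_i$ be active with parent $x_j$. Then $r_i\ge\gamma D_j$: this holds by activity if the two points share a cluster, and by the margin if they do not. Since $r_j\ge r_i$, the parent is active. An earlier sibling $x_l$ in the cluster of $x_j$ has $r_l\ge r_i\ge\gamma D_j=\gamma D_l$. A sibling in another cluster is active by fact 1.

4. *An active point is either the first of its cluster or shares its cluster with one of its $t$ nearest predecessors.* A predecessor of $x_i$ in the same cluster is within distance $D_i\le r_i/\gamma$, and at most $t$ predecessors are that close.

By fact 3, the active set is determined by its shape as an ordered rooted tree. By fact 2, there are at most $4^{tk}$ such shapes. By facts 1 and 4, one of $t+1$ options for each active point then determines the clustering. We enumerate these at most $(4t+4)^{tk}$ descriptions. ∎

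*Proof of Theorem 3.1.* By John's theorem [21], every norm $N$ satisfies $\sqrt q\le N\le\sqrt{dq}$ for some positive definite quadratic form $q$. Margin $\gamma$ under $N$ therefore implies margin $\gamma/\sqrt d$ under $\sqrt q$.

A comparison between two distances of $Q$ under $\sqrt q$ is the sign of a linear function of the $\binom{d+1}2$ coefficients of $q$. These at most $m^4$ functions have $m^{O(d^2)}$ sign patterns, which can be enumerated in $m^{O(d^2)}$ time [14]. Run the procedure of Lemma 3.4, with margin $\gamma/\sqrt d$, on each pattern. Patterns that come from no positive definite form only add superfluous partitions. Discard the partitions that do not have exactly $k$ parts. Since $m=2^{O(k)}$, the bounds follow. ∎

## 4 $k$-Median and $k$-Means: An Exponential Lower Bound

We show that Theorem 3.1 cannot be improved beyond the constant in the exponent. Heavy groups of points pin down the centers, and the norm decides which center each light point joins.

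**Theorem 4.1.** *For all $d\ge2$, $k\ge3$, and $\alpha>1$, some finite set in $\mathbb R^d$ has $2^{(d-1)\lfloor(k-1)/2\rfloor}$ distinct $k$-clusterings, each of which is $\alpha$-stable for both $k$-median and $k$-means under some ellipsoidal norm.*

**Construction.** Put $h=\lfloor(k-1)/2\rfloor$ and $\lambda=1/(16\alpha)$, and let
$$S=\Big\{\sum_{i=1}^h b_i\lambda^i : b_i\in\{0,1\}\Big\}.$$
Write points as $(x,y)\in\mathbb R\times\mathbb R^{d-1}$. The $k$ *anchors* lie on the $x$-axis at $0,\pm\lambda,\dots,\pm\lambda^h$, and also at $1$ if $k$ is even. The *light points* are $(s,\mathbf e_j)$, where $s\in S$ and $\mathbf e_1,\dots,\mathbf e_{d-1}$ is the standard basis. For $\sigma\in S^{d-1}$ define
$$\varphi_\sigma(x,y)=x-\langle\sigma,y\rangle,\qquad N_\sigma(x,y)=\big(\varphi_\sigma(x,y)^2+\eta^2|y|^2\big)^{1/2}.$$

**Lemma 4.2.** *For small enough $\eta>0$, every $\sigma$ and every light point $p$ have an anchor $a_\sigma(p)$ such that $\alpha N_\sigma(p-a_\sigma(p))<N_\sigma(p-a)$ for all other anchors $a$. Moreover, $a_\sigma(s,\mathbf e_j)$ is the origin if and only if $s=\sigma_j$.*

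*Proof.* By continuity it suffices to prove the strict inequalities for $\eta=0$. We have $\varphi_\sigma(s,\mathbf e_j)=s-\sigma_j$. If this is zero, take the origin.

Otherwise let $i$ be the first digit in which $s$ and $\sigma_j$ differ. Then $s-\sigma_j$ is within $2\lambda^{i+1}=\lambda^i/(8\alpha)$ of one of the anchors $\pm\lambda^i$. Every other anchor is at least $\lambda^i/2$ from that one, and hence at least $3\lambda^i/8$ from $s-\sigma_j$. ∎

*Proof of Theorem 4.1.* The inequality of Lemma 4.2 also holds when $p$ is an anchor and $a_\sigma(p)=p$. Assign points near an anchor to that anchor. By continuity, there are $0<\rho<\lambda^h/4$ and $\mu>0$ such that, for all $\sigma$ and $\omega\in\{1,2\}$,
$$\big(\alpha N_\sigma(p-c)\big)^\omega+\mu\le N_\sigma(p-c')^\omega. \tag{1}$$
Here $p$ is any light point or any point within $\rho$ of an anchor, $c$ is within $\rho$ of $a_\sigma(p)$, and $c'$ is within $\rho$ of another anchor, all under $N_\sigma$. The balls of radius $\rho$ around the anchors are disjoint.

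Let $X$ consist of the light points and, for each anchor, $W$ distinct points of the $x$-axis within $\rho/(2W)$ of it. Let $\mathcal C_\sigma$ group the points by their anchors. These clusterings are distinct, because the cluster at the origin reveals $\sigma$.

Using the anchors as centers, $\mathcal C_\sigma$ costs at most some $\Gamma$ under every $\alpha$-perturbation of $N_\sigma$, where $\Gamma$ is independent of $W$, $\sigma$, and $\omega$. Choose $W$ with $W(\rho/2)^2>\Gamma+1$.

Fix an $\alpha$-perturbation of $N_\sigma$. Consider a $k$-clustering $\mathcal C'\ne\mathcal C_\sigma$, with centers for which its cost is at most $\Gamma+1$. By the choice of $W$, each anchor has a center within distance $\rho$, and so it has exactly one. Since $\mathcal C'\neq\mathcal C_\sigma$, some point is not served by the center at its own anchor. Reassigning every point to the center at its own anchor produces $\mathcal C_\sigma$ and, by (1), saves at least $\mu$. Therefore
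$$\operatorname{cost}(\mathcal C')\ge\min\{\Gamma+1,\ \operatorname{cost}(\mathcal C_\sigma)+\mu\}>\operatorname{cost}(\mathcal C_\sigma).\qquad∎$$

## 5 $k$-Center: A Polynomial List

The preceding construction needs clusters at many scales, whereas the $k$-center objective sees only one. Let $R_N>0$ be the optimal $k$-center radius of $X$ under $N$.

**Theorem 5.1.** *Fix $\varepsilon>0$, and let $E=2d^2+2d-2$.*

1. *There is a list of $O(k^E)$ $k$-clusterings of $X$ that contains, for every norm $N$, one of radius at most $(1+\varepsilon)R_N$.*
2. *With $2+\varepsilon$ in place of $1+\varepsilon$, such a list can be computed in $O(nk^{E+1})$ time.*

By Lemma 2.1, the first list contains every $\alpha$-stable clustering when $1+\varepsilon\le\alpha$. The second does so when $2+\varepsilon\le\alpha$.

### 5.1 Fitting Boxes to Norms

We begin by finding cells that are small in the unknown norm. The pigeonhole principle supplies one short vector at a time.

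**Lemma 5.2.** *In $O(nk^{2d-1})$ time one can compute $O(k^{2d-2})$ pairs $(\mathcal P,B_0)$, where $\mathcal P$ partitions $X$ into at most $k^d$ cells and the box $B_0$ contains every difference of two points in the same cell. For every norm $N$, some pair has $N(B_0)\le2\cdot3^dR_N$.*

*Proof.* We use a branching process with rounds $j=1,\dots,d$, starting from $\mathcal P_0=\{X\}$. Before round $j$ we have a partition $\mathcal P_{j-1}$ and nonzero orthogonal vectors $e_1,\dots,e_{j-1}$. Let $\pi_j$ be the orthogonal projection onto their orthogonal complement.

In each cell $Y\in\mathcal P_{j-1}$, choose up to $k$ points by farthest-first traversal under $|\pi_j(p-q)|$, and let $r(Y)$ be their covering radius. Splitting every cell according to the nearest chosen point gives $\mathcal P_j$. Put $r_j=\max_Yr(Y)$, and stop if $r_j=0$.

Otherwise, one more step of the traversal in a cell attaining $r_j$ gives $k+1$ points whose projections are pairwise at least $r_j$ apart. Branch over the pairs of these points. With $u_j$ the difference of the pair, set
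$$e_j=r_j\,\frac{\pi_ju_j}{|\pi_ju_j|}.$$
In round $d$, all pairs give the same $e_d$ up to sign, so no branching is needed. Each branch outputs its last partition and $B_0=\sum_j[-2,2]e_j$. There are $O(k^{2d-2})$ branches, and each round takes $O(nk)$ time.

Let $v$ be a difference within a cell of $\mathcal P_j$. Then $|\pi_iv|\le2r_i$ for all $i\le j$. So the coefficient of $e_i$ in $v$ lies in $[-2,2]$ when $r_i>0$, and $\pi_iv=0$ when $r_i=0$. Hence differences within the final cells lie in $B_0$.

Given $N$, fix an optimal clustering. Among any $k+1$ points two share a cluster, so some branch has $N(u_j)\le2R_N$ in every round. The vector $u_j$ is a difference within a cell of $\mathcal P_{j-1}$, and $|\pi_ju_j|\ge r_j$. Therefore
$$N(e_j)\le N(\pi_ju_j)\le2R_N+2\sum_{i<j}N(e_i).$$
Induction gives $N(e_j)\le2\cdot3^{j-1}R_N$, and so $N(B_0)\le2\cdot3^dR_N$. ∎

Put $\kappa=3\cdot2^d(2+4\cdot3^d)$. A box $B$ *fits* $N$ if $N(B)\le\kappa R_N$ and $B$ contains $p-q$ for all $p,q\in X$ with $N(p-q)\le2R_N$.

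**Lemma 5.3.** *In $O(nk^{2d-1}+k^E)$ time one can compute a family $\mathcal B$ of $O(k^E)$ boxes such that every norm is fitted by one of them.*

*Proof.* Given $N$, take the pair $(\mathcal P,B_0)$ promised by Lemma 5.2, and let $Q$ contain one fixed representative of each cell. Let $S$ consist of the vertices of $B_0$ and all $u\in Q-Q$ with $N(u)\le2R_N+2N(B_0)$. We claim that $B=3\operatorname{box}(S)$ fits $N$.

Lemma 2.3 gives $N(B)\le\kappa R_N$. Suppose $N(p-q)\le2R_N$, and let $p',q'$ represent the cells of $p,q$. In
$$p-q=(p-p')+(p'-q')+(q'-q),$$
the outer terms lie in $B_0\subseteq\operatorname{box}(S)$ and the middle term lies in $S$. Thus $p-q\in B$.

The box $B$ is determined by at most $d$ vectors, each of which is a vertex of $B_0$ or an element of $Q-Q$. We enumerate all $O(k^{2d^2})$ such sequences for each of the $O(k^{2d-2})$ pairs. ∎

### 5.2 From Boxes to Clusterings

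*Proof of Theorem 5.1.* Scale every norm so that $R_N=1$, and put $\eta=\varepsilon/(1+2\kappa)$. For each $B\in\mathcal B$, fix a grid $G\subseteq B$ of $O(1)$ points with $B\subseteq G+\eta B$. If $B$ fits $N$, rounding to $G$ moves a point by at most $\eta\kappa$ under $N$.

*Part 1.* Define the *signature* of a norm $N$ fitted by $B$ to be the vector of integers $\lfloor\operatorname{rad}_N(T)/\eta\rfloor$, indexed by the nonempty sets $T\subseteq G$. Since $\operatorname{rad}_N(T)\le\kappa$, there are $O(1)$ signatures. For each box and each signature that occurs with it, choose one such norm $N'$ and list an optimal clustering for $N'$.

Let $N$ have the same box and signature as $N'$. Let $A$ be a cluster of the listed clustering, and let $a\in A$. Since $B$ fits $N'$, we have $A-a\subseteq B$. Round $A-a$ to a set $T\subseteq G$. Then
$$\operatorname{rad}_N(A)\le\operatorname{rad}_N(T)+\eta\kappa\le\operatorname{rad}_{N'}(T)+\eta+\eta\kappa\le\operatorname{rad}_{N'}(A)+\eta+2\eta\kappa\le1+\varepsilon.$$

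*Part 2.* For every $B\in\mathcal B$ and every $T\subseteq G$, run the following threshold algorithm, in the style of [20]. Pick an unassigned point $p$, and group it with all unassigned $q$ such that $q-p\in T+\eta B$. Repeat at most $k$ times. If all points have been assigned, split groups arbitrarily until there are exactly $k$, and list the result. Each run takes $O(nk)$ time.

Given $N$, consider a box $B$ that fits it and $T=\{g\in G:N(g)\le2+\eta\kappa\}$. Every difference within an optimal cluster lies in $T+\eta B$. Each step therefore exhausts the optimal cluster of $p$, and $k$ steps assign all points. Each group has radius at most $2+2\eta\kappa\le2+\varepsilon$. ∎

## 6 $k$-Center: Beyond General Position

**Theorem 6.1.** *For $k$-center, with any fixed $d\ge2$ and $\alpha>1$, we have $s(k)=\Omega(k^{2d-2})$. Moreover, there is an absolute constant $c>0$ such that $s(k)=\Omega(k^{2d-2+c})$ along an infinite sequence of values of $k$.*

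Both constructions certify stability with a single projection.

**Lemma 6.2.** *Suppose that a linear function $\varphi$ and a number $b>0$ satisfy $|\varphi(p-q)|<b$ within the clusters of a $k$-clustering $\mathcal C$, and $|\varphi(p-q)|>2\alpha b$ between them. Then $\mathcal C$ is $\alpha$-stable for $k$-center under an ellipsoidal norm.*

*Proof.* For small $\eta>0$, the norm $(\varphi(v)^2+\eta^2|v|^2)^{1/2}$ satisfies the same inequalities, so $\mathcal C$ has radius at most $b$. Any other $k$-clustering puts two points from different clusters of $\mathcal C$ together, so its radius exceeds $\alpha b$. Apply Lemma 2.1. ∎

**General position.** Take $k+d-1$ points with algebraically independent coordinates, where $k\ge d$. Any $d-1$ disjoint pairs, together with the remaining singletons, form a $k$-clustering. Let $\varphi\ne0$ vanish on the differences of these pairs.

Adding an edge between two clusters gives a forest with $d$ edges. Its difference vectors are linearly independent, because their determinant is a nonzero integer polynomial in the coordinates. So $\varphi$ takes different values on different clusters, and Lemma 6.2 applies. There are $\Omega(k^{2d-2})$ choices of pairs, which proves the first assertion.

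### 6.1 From Projections to Clusterings

To do better, we let different norms spend their $k$ clusters on different parts of the point set. A *$(D,K,L)$-system*, with $L$ an integer, consists of distinct reals $\theta_1,\dots,\theta_D$ and finite nonempty sets $A_1,\dots,A_D\subset\mathbb R^2$. Writing $\pi_j(x,y)=x+\theta_jy$, we require that for every $j$,
$$|\pi_j(A_j)|\ge K\qquad\text{and}\qquad\sum_{i=1}^D|\pi_j(A_i)|\le L .$$

**Lemma 6.3.** *If a $(D,K,L)$-system exists, then $s(k)\ge DK^2L^{2d-4}$ for $k=2(d-1)L$.*

*Proof.* Choose an irrational $\lambda$ that is not a ratio of two differences of elements of any $\pi_j(A_j)$. Use coordinates $(x,y,z_3,\dots,z_d)$, identify $\mathbb R^2$ with the $xy$-plane, and let $\mathbf e_l$ be the unit vector along $z_l$. For a large $H$, define the *blocks*
$$\begin{aligned}
P_i&=A_i+(iH^2,0), & P_i'&=\lambda A_i+(iH^2-\theta_iH,\ H) && (1\le i\le D),\\
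U_l&=\{(a-lH^2,0):a\in[L]\}, & U_l'&=\{(\lambda b-lH^2,0)+\mathbf e_l:b\in[L]\} && (3\le l\le d),
\end{aligned}$$
where $[L]=\{1,\dots,L\}$.

A *choice* consists of an index $j$, two values $a,b\in\pi_j(A_j)$, and values $a_l,b_l\in[L]$ for each $l$. There are at least $DK^2L^{2d-4}$ choices. Each defines
$$\varphi=x+\Big(\theta_j+\frac{a-\lambda b}{H}\Big)y+\sum_l(a_l-\lambda b_l)z_l .$$
Up to an error $O(1/H)$, the function $\varphi$ takes the following *nominal values*:

| Block | Nominal values |
|---|---|
| $P_i$ | $iH^2+\pi_j(A_i)$ |
| $P_i'$ | $iH^2+(\theta_j-\theta_i)H+a+\lambda(\pi_j(A_i)-b)$ |
| $U_l$ | $-lH^2+[L]$ |
| $U_l'$ | $-lH^2+a_l+\lambda([L]-b_l)$ |

The constant in the error depends only on the system and on $\lambda$.

Let $H$ be large. Then the blocks are disjoint, and all nominal values have absolute value at least $2$. Nominal values of different blocks differ by at least $1$, except within the pair $(P_j,P_j')$ and the pairs $(U_l,U_l')$. By the choice of $\lambda$, each of these pairs shares exactly one value, the one given by $(a,b)$ or $(a_l,b_l)$. Consequently, distinct nominal values differ by at least some $g\in(0,1]$ that is independent of $H$ and of the choice. Their number $k'$ satisfies $1\le k'\le(d-1)(2L-1)<k$.

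To obtain exactly $k$ clusters, put $\tau=g/(5\alpha)$ and add the points $w_r=(\tau^r,0)$ for $1\le r\le k$. Take $H$ so large that all errors are less than $\tau^k/2$. Let $X$ consist of the blocks and the points $w_r$.

Given a choice, put $m=k-k'$. Cluster the points of the blocks by nominal value. Make $w_1,\dots,w_{m-1}$ singletons, and make $\{w_m,\dots,w_k\}$ one cluster. Within a cluster, values of $\varphi$ differ by less than $\tau^m$. Between clusters, they differ by at least
$$\min\{g-\tau^k,\ \tau^{m-1}(1-\tau)\}\ge4\alpha\tau^m .$$
By Lemma 6.2, this $k$-clustering is $\alpha$-stable. Its clusters that meet two blocks reveal the choice, so different choices give different clusterings. ∎

### 6.2 Systems from Number Fields

It remains to find systems with $DK^2\ge L^{2+c}$. We use the following theorem of Hajir, Maire, and Ramakrishna [18], in the form stated in [4, Proposition 2.3] and [22, Proposition 3.1].

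**Theorem 6.4.** *There are a constant $\Delta$, an infinite set of primes, and totally real number fields of unbounded degree $f$, such that each field has discriminant at most $\Delta^f$ and each of the primes splits completely in each field.*

**Lemma 6.5.** *For an absolute constant $c>0$, there are $(D,K,L)$-systems with $L$ arbitrarily large and $DK^2\ge L^{2+c}$.*

*Proof.* Fix an integer $t$ with $2^t\ge72\Delta^{5/2}$. Fix distinct primes $p_1,\dots,p_t\ge2t$ from Theorem 6.4, and let $M$ be their product. Note that $\prod_l(1+1/p_l)\le2$.

Take one of the fields, of degree $f$. Its real embeddings identify its ring of integers $\mathcal O$ with a lattice in $\mathbb R^f$ of covolume at most $\Delta^{f/2}$, in which multiplication is coordinatewise. The ideal $M\mathcal O$ is a product of $tf$ distinct prime ideals, $f$ of norm $p_l$ for each $l$. We use two standard facts.

- **(Averaging.)** Given $r$ cosets of a lattice of covolume $V$ and a set of volume $v$, some translate of the set contains at least $rv/V$ points of these cosets.
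- **(Spacing.)** A nonzero element $u$ of an ideal $I$ has $\|u\|_\infty\ge\mathbf N(I)^{1/f}$, because the product of its coordinates is a nonzero multiple of the norm $\mathbf N(I)$. In particular, distinct elements of $\mathcal O$ in a half-open cube of side $M$ are incongruent modulo $M$.

*The directions.* The elements congruent to $0$ or $1$ modulo each prime ideal dividing $M$ form $2^{tf}$ cosets of $M\mathcal O$. By averaging, some half-open cube of side $M$ contains $D\ge(2^t/\sqrt\Delta)^f$ of them. Call these $\theta_1,\dots,\theta_D$. They are pairwise incongruent modulo $M$, and $\|\theta_i-\theta_j\|_\infty<M$.

*The sets.* The lattice
$$\Lambda_i=\{(x,y)\in\mathcal O^2: x\equiv(2\theta_i-1)y \pmod M\}$$
has covolume at most $(M\Delta)^f$. By averaging, some translate of $[0,M^2)^f\times[0,M)^f$ meets it in a set $S_i$ of size at least $K=(M^2/\Delta)^f$. Define
$$A_i=\{(x-\theta_iy,\ y):(x,y)\in S_i\},\qquad\text{so that}\qquad\pi_j(A_i)=\{x+(\theta_j-\theta_i)y:(x,y)\in S_i\}.$$

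*The projection $\pi_i(A_i)$ is large.* The element $2\theta_i-1$ is $\pm1$ modulo each prime ideal dividing $M$, so it is invertible modulo $M$. For $(x,y)\in S_i$, the value of $x$ thus determines $y$ modulo $M$, and hence determines $y$ by spacing. So $|\pi_i(A_i)|=|S_i|\ge K$.

*The sum of the projections is small.* Let $I_{ij}$ be the product of the prime ideals $\mathfrak p\mid M$ for which $\theta_i\not\equiv\theta_j\pmod{\mathfrak p}$. Modulo each such ideal, $\theta_j-\theta_i\equiv1-2\theta_i$. Hence $\pi_j(A_i)\subseteq I_{ij}$.

The set $\pi_j(A_i)$ has $\ell_\infty$-diameter at most $2M^2$. Its points are pairwise at least $\nu=\mathbf N(I_{ij})^{1/f}\le M$ apart. Packing cubes of side $\nu$ gives
$$|\pi_j(A_i)|\le\Big(\frac{2M^2+\nu}{\nu}\Big)^f\le\frac{(3M^2)^f}{\mathbf N(I_{ij})}.$$
For fixed $j$, the ideals $I_{ij}$ are distinct divisors of $M\mathcal O$. Therefore
$$\sum_i|\pi_j(A_i)|\le(3M^2)^f\prod_l(1+1/p_l)^f\le(6M^2)^f=:L .$$

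Applying one real embedding to the $\theta_i$ and the $A_i$ preserves all these cardinalities, and gives a $(D,K,L)$-system. Finally,
$$\frac{DK^2}{L^2}\ge\Big(\frac{2^t}{36\,\Delta^{5/2}}\Big)^f\ge2^f=L^c,\qquad\text{where } c=\frac1{\log_2(6M^2)}.\qquad∎$$

Lemmas 6.3 and 6.5 give $s(k)\ge L^{2d-2+c}$ for $k=2(d-1)L$, which completes the proof of Theorem 6.1. Theorem 1.1 follows from Theorems 3.1, 4.1, 5.1, and 6.1.

## A Appendix: Stability Properties

*Proof of Lemma 2.1.* The gap condition implies stability, because a perturbation multiplies every cost by a factor between $1$ and $\alpha$. For the converse, consider the $\alpha$-perturbation
$$\delta(p,c)=\max\big\{N(p-c),\ \alpha\min\{N(p-c),R\}\big\}.$$
Distances of at least $R$ become at least $\alpha R$, so the given clustering costs at least $\alpha R$. Distances of at most $\alpha R$ remain at most $\alpha R$. Any other $k$-clustering of radius at most $\alpha R$ would therefore contradict stability. ∎

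*Proof of Lemma 2.2.* Let $c_1,\dots,c_k$ be optimal centers of the clusters $A_1,\dots,A_k$ under $N$.

*(i) $k$-median and $k$-means.* We first show that
$$\alpha N(p-c_i)\le N(p-c_j)\qquad\text{for all }p\in A_i\text{ and }j\ne i.\tag{2}$$
If $A_i$ is a singleton, then $c_i=p$ and (2) is trivial. Otherwise, optimality implies that no point of $A_i$ is strictly closer to $c_j$ than to $c_i$.

Suppose that (2) fails at $p$. Multiply all distances by $\alpha$, except that $\delta(p,c_j)=\alpha N(p-c_i)$. This is an $\alpha$-perturbation. Serving $A_i$ from $c_j$ is still no cheaper, point by point, than serving it from $c_i$. So the cost of the clustering is multiplied by exactly $\alpha^\omega$. Moving $p$ to $A_j$ gives another $k$-clustering of no greater cost, a contradiction.

Now let $p\in A_i$ and $q\in A_j$ with $j\ne i$. Put $s=N(p-q)$, $a=N(p-c_i)$, and $b=N(q-c_j)$. By (2), $\alpha a\le s+b$ and $\alpha b\le s+a$. Hence
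$$N(c_i-c_j)\le a+s+b\le\frac{\alpha+1}{\alpha-1}\,s .$$
Applying (2) to any $p'\in A_i$ gives $(\alpha-1)N(p'-c_i)\le N(c_i-c_j)$. Thus $\operatorname{diam}_N(A_i)\le2(\alpha+1)s/(\alpha-1)^2$.

*(ii) $k$-center.* Let $R$ be the radius. Suppose that $p\in A_i$ and $q\in A_j$, with $j\ne i$, satisfy $N(p-q)\le(\alpha-1)R$. Move $p$ to $A_j$. If this empties $A_i$, detach one point of an originally non-singleton cluster, which exists because $n>k$. The result is a different $k$-clustering of radius at most $\alpha R$, contradicting Lemma 2.1.

Since all diameters are at most $2R$, the clustering has margin $(\alpha-1)/2$, which is at least the claimed value. ∎
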